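# G method beyond the Cayley metric: The weighted transposition metrics whose Mallows model is sampled exactly in $n-1$ Gibbs steps along a series of subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Păun (2017) showed that a generalized cyclic Gibbs sampler reaches the Mallows model through Cayley metric exactly, from any initial permutation, in $n-1$ steps. The sampler descends a series of subgroups of $\mathbb S_n$, each step resampling on a transversal of the next subgroup. For any parameter $\theta\ne1$, we find all the weighted transposition metrics that have an exact sampler of this kind with $n-1$ steps. For series of point stabilizers, they form, up to relabeling, $2^{n-2}$ families, built by mixing a Cayley operation and a Kendall operation in any order. Each family has $n-1$ costs, subject to explicit linear inequalities, and a product formula for the normalizing constant. For arbitrary series of subgroups, exactness forces at most $n-1$ steps. The only further metrics with $n-1$ steps are built by the same operations on a path with one heavier inner edge. When all permitted transpositions have the same cost, such a sampler with $n-1$ steps exists if and only if they form a lollipop graph.

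## 1 The criterion we need

One sweep of a generalized cyclic Gibbs sampler gives an exact sample from the Mallows model through Cayley metric (Păun (2017), Theorem 2.3; for the Kendall metric, see Păun (2018)). We ask which other metrics have this property. This section turns the question into one about cosets. Section 2 answers it for the metrics obtained by assigning costs to transpositions.

Set $\langle n\rangle=\{1,2,\dots,n\}$, and let $\mathbb S_n$ be the group of permutations of $\langle n\rangle$, with $\sigma\tau=\sigma\circ\tau$. For $U\subseteq\langle n\rangle$, let $\mathbb S_U$ be the subgroup fixing every point outside $U$. All cosets are left cosets. Vectors are rows, and $e'$ is the column of ones.

**Definition 1.1.** A *length* is a function $\|\cdot\|:\mathbb S_n\to[0,\infty)$ that vanishes only at $\mathrm{Id}$ and satisfies $\|\sigma^{-1}\|=\|\sigma\|$ and $\|\sigma\tau\|\le\|\sigma\|+\|\tau\|$. Its metric is $d(\sigma,\tau)=\|\tau^{-1}\sigma\|$. The *Mallows model* through $d$ (see Mallows (1957)) is
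$$\pi_\sigma=\frac{\theta^{d(\sigma,\sigma_0)}}{Z},\qquad Z=\sum_{\sigma\in\mathbb S_n}\theta^{\|\sigma\|}.$$

Throughout, $\theta>0$ and $\theta\ne1$. Left multiplication by $\sigma_0^{-1}$ permutes the cosets of every subgroup, so we take $\sigma_0=\mathrm{Id}$.

**Definition 1.2.** Consider a series of subgroups with $m$ steps,
$$\mathbb S_n=H_0>H_1>\dots>H_m=\{\mathrm{Id}\}.$$
An *$l$-line* is a subset of a coset of $H_{l-1}$ that has exactly one element in each coset of $H_l$ contained in that coset. For each $l\in\langle m\rangle$, choose a partition of $\mathbb S_n$ into $l$-lines, and set
$$(P_l)_{\sigma\tau}=\begin{cases}\pi_\tau/\pi(\lambda)&\text{if $\sigma$ and $\tau$ lie on the same chosen $l$-line }\lambda,\\0&\text{otherwise.}\end{cases}$$
The series is *exact* if, for some choice of these partitions,
$$P_1P_2\cdots P_m=e'\pi .$$
It is a *point series* if, for some ordering $v_1,\dots,v_n$ of $\langle n\rangle$, each $H_l$ consists of the permutations fixing $v_1,\dots,v_l$.

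In these terms, Păun (2017) proves that a point series is exact for the Cayley metric, using the lines
$$\{(1,i_1)\cdots(l-1,i_{l-1})(l,j)\sigma_l\mid l\le j\le n\},\qquad\sigma_l\in H_l.$$

**Definition 1.3.** Let $H\le J\le\mathbb S_n$. We say that $H$ is *gated in $J$* if every coset of $H$ in $J$ contains an element $g$ such that
$$\|gh\|=\|g\|+\|h\|\qquad\forall h\in H.$$
This $g$ is the unique shortest element of its coset, and we call it the *gate* of the coset. When $J=\mathbb S_n$, we say that $H$ is *gated*.

(For gated sets in metric spaces, see Dress and Scharlau (1987). The classical examples are the standard parabolic subgroups of Coxeter groups; see, e.g., Björner and Brenti (2005), Section 2.4.) The next facts are standard for gated sets, and we prove them in the form we use.

**Theorem 1.4.** *Let $H$ be gated.*

(i) *If $g,g'$ are gates, $s\in\mathbb S_n$, $h\in H$, and $sg=g'h$, then*
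$$\big|\,\|g\|-\|g'\|\,\big|+\|h\|\le\|s\|.\tag{1.1}$$

(ii) *If $\alpha\beta\in H$ and $\|\alpha\beta\|=\|\alpha\|+\|\beta\|$, then $\alpha,\beta\in H$.*

(iii) *If $J$ is gated, then $H\cap J$ is gated in $J$.*

(iv) *A subgroup of $H$ is gated if and only if it is gated in $H$.*

**Proof.** (i) We have $\|g'\|+\|h\|=\|sg\|\le\|s\|+\|g\|$. The equation $s^{-1}g'=gh^{-1}$ gives the same inequality with $g$ and $g'$ exchanged.

(ii) Write $\beta=gh$ and $\alpha^{-1}=gh'$, where $g$ is the gate of $\beta H=\alpha^{-1}H$. Then $\alpha\beta=h'^{-1}h$, so
$$\|\alpha\beta\|=2\|g\|+\|h'\|+\|h\|\ge2\|g\|+\|\alpha\beta\|.$$
Hence $g=\mathrm{Id}$.

(iii) Write $\sigma\in J$ as $gh$, where $g$ is the gate of $\sigma H$. By (ii) applied to $J$, we have $h\in H\cap J$. So $g$ lies in $\sigma(H\cap J)$ and is a gate for this coset.

(iv) The "only if" part is immediate. Let $J$ be gated in $H$. Every coset of $J$ has the form $gg'J$, where $g$ is a gate for $H$ and $g'\in H$ is a gate for $J$. For $j\in J$,
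$$\|gg'j\|=\|g\|+\|g'\|+\|j\|=\|gg'\|+\|j\|.\qquad\square$$

**Theorem 1.5.** *For any length and any series of subgroups, the following are equivalent.*

(a) *The series is exact.*

(b) *Every $H_l$ is gated.*

(c) *There are random variables $X_1,\dots,X_m$ on $(\mathbb S_n,\pi)$ that are independent and such that, inside each coset of $H_{l-1}$, $X_l$ numbers the cosets of $H_l$ by $1,2,\dots,[H_{l-1}:H_l]$.*

*Suppose these hold, and let $T_l$ be the set of gates for $H_l$ in $H_{l-1}$. Then every permutation is uniquely $t_1\cdots t_m$ with $t_l\in T_l$, and*
$$\pi_{t_1\cdots t_m}=\prod_{l=1}^m\frac{\theta^{\|t_l\|}}{Z_l},\qquad Z=\prod_{l=1}^mZ_l,\qquad Z_l=\sum_{t\in T_l}\theta^{\|t\|}.\tag{1.2}$$

**Proof.** "(b) ⇒ (c)" The factorization exists and is unique because the $T_l$ are transversals. By Definition 1.3, $\|t_1\cdots t_m\|=\sum_l\|t_l\|$, which gives (1.2). Number the elements of each $T_l$, and let $X_l$ be the number of $t_l$.

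"(c) ⇒ (a)" The map $(X_1,\dots,X_m)$ identifies $\mathbb S_n$ with a product set. Take as $l$-lines the sets on which all coordinates except the $l$th are constant. By independence, $P_l$ replaces $X_l$ by a fresh sample from its distribution. After $m$ steps the distribution is $\pi$, whatever the initial state.

"(a) ⇒ (b)" Suppose that the rows of $P_l\cdots P_m$ indexed by $H_{l-1}$ all equal $\pi(\cdot\mid H_{l-1})$. This holds for $l=1$. Let $Q$ be a coset of $H_l$ in $H_{l-1}$. For $h\in H_l$, let $\varphi(h)$ be the element of $Q$ on the $l$-line through $h$. Then $\varphi:H_l\to Q$ is a bijection. The matrices $P_{l+1},\dots,P_m$ never leave a coset of $H_l$, so
$$(P_l)_{h\varphi(h)}=\pi(Q\mid H_{l-1}),\qquad (P_l)_{hh}=\pi(H_l\mid H_{l-1}).$$
For $h,h'\in H_l$ we have $(P_l\cdots P_m)_{hh'}=(P_l)_{hh}(P_{l+1}\cdots P_m)_{hh'}$, so our supposition passes from $l$ to $l+1$.

Dividing the two displayed equations shows that $\theta^{\|\varphi(h)\|-\|h\|}$ does not depend on $h$. Since $\theta\ne1$, we get $\|\varphi(h)\|=\|g\|+\|h\|$, where $g=\varphi(\mathrm{Id})$. Therefore
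$$\sum_{h\in H_l}\|gh\|=\sum_{h\in H_l}\|\varphi(h)\|=\sum_{h\in H_l}(\|g\|+\|h\|).$$
As $\|gh\|\le\|g\|+\|h\|$ for every $h$, equality holds term by term. Thus $H_l$ is gated in $H_{l-1}$ for every $l$, and Theorem 1.4(iv) gives (b). $\square$

For the matrix $P_l$ built in "(c) ⇒ (a)", the probability of entering a given coset of $H_l$ depends only on the current coset of $H_{l-1}$. This is the block stability on which the G method of Păun (2010) rests. So every exact series can be realized by that method.

## 2 The classification

This section determines the weighted transposition metrics that have an exact series with $n-1$ steps. It also gives their samplers and normalizing constants.

A *cost graph* $\Gamma$ is a connected simple graph on $\langle n\rangle$, or on another finite set, with a cost $w(s)>0$ on each edge $s$. We identify an edge with the transposition of its ends. A *word* is a product of edges, and its cost is the sum of their costs. Set
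$$\|\sigma\|=\|\sigma\|_\Gamma=\text{the least cost of a word equal to }\sigma.$$
The metric of this length is a *weighted transposition metric* (see, e.g., Farnoud and Milenkovic (2012)). With unit costs, the complete graph gives the Cayley metric and the path gives the Kendall metric.

We say that $\Gamma$ *reduces to* $\Gamma'$ if $\Gamma'$ is obtained from $\Gamma$ by deleting edges (possibly none) and defines the same length.

**Definition 2.1.** A *Cayley extension* of a cost graph $\Gamma_0$ adds a vertex and joins it to all old vertices at a common cost $c>0$, where
$$c\ge\|(y,y')\|_{\Gamma_0}\qquad\text{for all old vertices }y\ne y'.$$
A *Kendall extension* can only follow another extension, of either kind, whose cost we call $c'$. It adds a vertex and joins it only to the vertex added last, at a cost $c\ge c'$.

A *tower over $\Gamma_0$* is the result of zero or more successive extensions of $\Gamma_0$. A *simple tower* is a tower over a single vertex. A *broom over $\Gamma_0$* is the result of one Cayley extension followed by zero or more Kendall extensions. Its *tip* is the vertex added last.

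A *bridged path* is a path $u_1,\dots,u_n$ in which one edge $(u_a,u_{a+1})$, with $2\le a\le n-2$, has cost $M$, and all other edges have a common cost $c\le M$. Its *sides* are $\{u_1,\dots,u_a\}$ and $\{u_{a+1},\dots,u_n\}$.

We need two families of permutations. First, in a tree with root $v$, let $g_u$ be the product of the edges of the path from $v$ to $u$, applied in that order. It sends $v$ to $u$, sends every other vertex of this path to its parent, and fixes the remaining vertices. In a broom, we use the tree formed by the added edges, rooted at the tip.

Second, consider a path $1,2,\dots,n$, and let $A=\langle a\rangle$ and $B=\langle n\rangle-A$. For a set $S$ of size $a$, let $g_S$ be the permutation that is increasing on $A$ and on $B$ and maps $A$ onto $S$. Moving the points $a,a-1,\dots,1$ to the right, in this order, gives a word for $g_S$ of cost
$$\sum_{u\in S}f(u)-\sum_{u\in A}f(u),\tag{2.1}$$
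where $f(u)$ is the cost of the path from $1$ to $u$.

**Theorem 2.2.** (i) *In a broom with tip $v$, the stabilizer $H$ of $v$ is gated, with gates $g_u$.*

(ii) *In a bridged path with sides $A$ and $B$, the subgroup $H=\mathbb S_A\mathbb S_B$ is gated, with gates $g_S$.*

*In both cases, the words given above for the gates are cheapest, and the length of $h\in H$ is the least cost $\|h\|_H$ of a word for $h$ whose edges belong to $H$.*

**Proof.** The proposed gates form a transversal of $H$. Let $D(g)$ be the cost of the word given for $g$, and set $F(gh)=D(g)+\|h\|_H$. Then $F\ge\|\cdot\|$. We show that, for every edge $s$ and every proposed gate $g$,
$$sg=g'h',\qquad|D(g)-D(g')|+\|h'\|_H\le w(s),\tag{2.2}$$
where $g'$ is a proposed gate and $h'\in H$. This gives $F(s\sigma)\le F(\sigma)+w(s)$ for all $\sigma$. Since $F(\mathrm{Id})=0$, it follows that $F=\|\cdot\|$, which proves every assertion.

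(i) Let the broom be over $\Gamma_0$, let $p$ be the vertex added first, and let $g=g_u$.

*Case 1. $s=(u,u')$ is a tree edge.* Then $sg_u=g_{u'}$ and $|D(g_u)-D(g_{u'})|=w(s)$.

*Case 2. $s=(u,u')$ is an edge of $\Gamma_0$.* Then $sg_u=g_{u'}s$ and $D(g_u)=D(g_{u'})$.

*Case 3. $s$ fixes $u$.* Then $g'=g_u$ and $h'=g_u^{-1}sg_u$. If $s$ has no end on the tree path from $v$ to $u$, then $h'=s$. If it has both ends there, it is an edge of this path, and $h'$ is the next edge, which costs no more. If it has exactly one end there, then $s=(p,y)$, where $u$ and $y$ are distinct vertices of $\Gamma_0$. In this case $h'=(u,y)$, and $\|h'\|_H\le w(s)$ by the definition of a Cayley extension.

(ii) Let $s=(i,i+1)$ and $g=g_S$. If exactly one of $i,i+1$ is in $S$, then $sg_S=g_{sS}$, and (2.1) changes by $\pm w(s)$. Otherwise $sg_S=g_Sh'$, where $h'$ is an edge inside $A$ or inside $B$, of cost $c\le w(s)$. $\square$

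The converse is the main step of the classification.

**Theorem 2.3.** *Let $\Gamma$ be a cost graph, and let $(A,B)$ be a partition of its vertices such that $H=\mathbb S_A\mathbb S_B$ is gated.*

(i) *If $A=\{v\}$, then $\Gamma$ reduces to a broom with tip $v$.*

(ii) *If $|A|,|B|\ge2$, then $\Gamma$ reduces to a bridged path with sides $A$ and $B$.*

**Proof.** Let $\delta(u,u')$ be the least cost of a path from $u$ to $u'$ in $\Gamma$. Call a pair $u\ne u'$ *tight* if no third vertex $z$ satisfies $\delta(u,z)+\delta(z,u')=\delta(u,u')$. A tight pair is an edge, and this edge is the only cheapest walk between its ends.

A *geodesic* is a cheapest path all of whose edges are tight. Any two vertices are joined by one: take a cheapest path with as many vertices as possible. Subpaths of geodesics are geodesics.

We use four elementary facts.

**(F1)** If $|f(u)-f(u')|\le\delta(u,u')$ for all $u,u'$, then for every set $S$,
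$$\|\sigma\|\ge\Big|\sum_{u\in\sigma S}f(u)-\sum_{u\in S}f(u)\Big|.$$
Indeed, applying an edge changes the sum by at most the cost of that edge. In particular, $\|\sigma\|\ge\delta(u,\sigma(u))$, and a tight edge $(u,u')$ has length $\delta(u,u')$.

**(F2)** If $u,u'$ is a tight pair, $\sigma(u)=u'$, and $\|\sigma\|\le\delta(u,u')$, then $\sigma=(u,u')$. Indeed, a cheapest word for $\sigma$ carries $u$ along a walk to $u'$. This walk must be the single edge, and it uses up the whole cost.

**(F3)** Given a path from $x\in S$ to $y\notin S$, some product of its edges, each used once, maps $S$ onto $S-x+y$. To see this, split the path at an inner vertex $z$ and use induction. Treat the part from $x$ to $z$ first if $z\notin S$, and last if $z\in S$. Any product of the edges of a path, each used once, is a cycle on all the vertices of the path, because each factor merges two cycles.

**(F4)** The transposition of the ends of a path has a word that uses one freely chosen edge of the path once and the other edges twice. One brings the two ends to the chosen edge, applies it, and undoes the first moves.

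The cosets of $H$ are the sets $\{\sigma\mid\sigma A=S\}$. Let $x\in A$ and $y\in B$. By (F3), a geodesic from $x$ to $y$ gives a word of cost $\delta(x,y)$ in the coset with $S=A-x+y$. By (F1) with $f=\delta(\cdot,y)$, no element of this coset is shorter. So any such word equals the gate of the coset, which we call $g_{xy}$, and $\|g_{xy}\|=\delta(x,y)$.

The vertices of the geodesic are the points moved by $g_{xy}$, ordered by distance from $x$. Hence *the geodesic from $x$ to $y$ is unique*. We denote it by $[x,y]$.

*Step 1. A geodesic with both ends in $B$ stays in $B$, and similarly for $A$.*

Otherwise there is a geodesic $y,x_1,\dots,x_k,y'$ with $k\ge1$, all $x_i\in A$, and $y,y'\in B$. The gate $g=g_{x_ky}$ fixes $y'$. Since $x_k\notin gA$ and $y$ is the only point of $B$ moved by $g$, we have $g(y)=x_k$. So $(x_k,y')g=g(y,y')$. Now (F1) and (1.1) give
$$\delta(y,y')\le\|(y,y')\|\le\delta(x_k,y'),$$
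a contradiction. The statement for $A$ follows by symmetry.

In particular, $[x,y]$ runs first in $A$ and then in $B$. Fix $x\in A$. The *parent* of $y\in B$ is the vertex before $y$ on $[x,y]$. Two distinct vertices $y,y'\in B$ are *twins* if $[x,y]-y=[x,y']-y'$.

*Step 2. A tight pair in $B$ consists of a vertex and its parent, or of twins. Twins are equidistant from $x$.*

Let $y,y'\in B$ be a tight pair. If $y'\in[x,y]$, tightness makes $y'$ the parent of $y$, and likewise with the roles exchanged. Otherwise, $g_{xy}$ fixes $y'$ and $g_{xy'}$ fixes $y$. We can write
$$(y,y')g_{xy}=g_{xy'}h,\qquad h\in H,$$
and then $h(y')=y$. By (1.1), $\|h\|\le\delta(y,y')$, so $h=(y,y')$ by (F2). Thus
$$g_{xy'}=(y,y')\,g_{xy}\,(y,y').\tag{2.3}$$
Comparing the points moved by the two sides shows that $y,y'$ are twins.

Now let $y,y'$ be any twins. Exchanging $y$ and $y'$ in the word for $g_{xy}$ gives a word on $[x,y']$ of the kind in (F3). So (2.3) holds again. Then (1.1) with $s=h=(y,y')$ gives $\delta(x,y)=\delta(x,y')$, which completes Step 2.

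By Step 1, $B$ is connected by tight pairs. By Step 2, therefore, $[x,y]\cap A$ does not depend on $y$. By symmetry, $[x,y]\cap B$ does not depend on $x$. It follows that two vertices of $B$ are twins exactly when they have the same parent, and that being twins does not depend on $x$.

*Step 3. Proof of* (i).

The parents define a spanning tree rooted at $v$, and its permutations $g_u$ are the gates. Every tight pair is a tree edge or a pair of twins.

We claim that a vertex with a twin has no child. Suppose that $y$ has a twin $y'$ and a child $z$. The only tight pairs with exactly one end among the proper descendants of $y$ are those joining $y$ to its children. So a geodesic from $z$ to $y'$ passes through $y$, and
$$\delta(z,y')>\delta(y,y').$$
Consequently, a geodesic from $y$ to $y'$ avoids $z$. The product $s$ of its edges, applied in order, satisfies $s(y)=y'$, $s(z)=z$, and $\|s\|\le\delta(y,y')$. Then $h=g_z^{-1}sg_z$ belongs to $H$, and $h(z)=y'$. By (F1) and (1.1),
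$$\delta(z,y')\le\|h\|\le\|s\|\le\delta(y,y').$$
This contradiction proves the claim.

Hence the tree consists of a path $v=p_1,\dots,p_r$, with $r\ge1$, and a nonempty set $L$ of leaves attached to $p_r$. By Step 2, the edges from $p_r$ to $L$ have a common cost $c_r$. For $i<r$, let $c_i$ be the cost of $(p_i,p_{i+1})$.

Take any $y\in L$ and set $p_{r+1}=y$. For $i<r$ and $y'\in L-y$,
$$(p_i,p_{i+1})g_y=g_y(p_{i+1},p_{i+2}),\qquad(p_r,y')g_y=g_y(y,y').$$
So (1.1) gives
$$c_1\ge c_2\ge\dots\ge c_r,\qquad\|(y,y')\|\le c_r.\tag{2.4}$$

Next, let $i+2\le k\le r+1$. Then $(p_i,p_k)g_{p_i}=g_{p_k}h$ with $h\in H$ and $h(p_k)=p_{i+1}$. By (1.1) and (F1),
$$\|(p_i,p_k)\|\ge\delta(p_i,p_k)+\delta(p_{i+1},p_k)=c_i+2\delta(p_{i+1},p_k).$$
By (F4), the right side is the cost of a word for $(p_i,p_k)$ in tree edges. So all edges of this form, for all $y\in L$, can be deleted without changing the length.

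Only tree edges and edges inside $L$ remain. By (2.4), a cheapest word for $(y,y')$ in the remaining graph contains no tree edge: such an edge alone costs at least $c_r$ and is not $(y,y')$. So the graph induced on $L$ is connected, and its own transposition lengths are at most $c_r$. The remaining graph is therefore a broom with tip $v$.

*Step 4. Proof of* (ii).

We claim that $B$ has no twins. Suppose that $y,y'$ are twins, and choose distinct $x,x'\in A$. Apply (F3) to $[x,y]$ and then to $[x',y']$. This gives a word of cost $\delta(x,y)+\delta(x',y')$ that maps $A$ onto
$$S=A-x-x'+y+y'.$$
By Step 2 and (F1) with $f=\min(\delta(\cdot,y),\delta(\cdot,y'))$, the word is cheapest in its coset, so it equals the gate $g$.

Exchanging $y$ and $y'$ in this word gives a word on $[x,y']$ and $[x',y]$. It has the same cost and lies in the same coset. By uniqueness of the gate, $(y,y')g(y,y')=g$, so $g$ preserves $\{y,y'\}$. This contradicts $y\in gA$.

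Since $B$ has no twins, there is $y\in B$ with $B\subseteq[x,y]$ for all $x\in A$. By symmetry, there is $x\in A$ with $A\subseteq[x,y]$ for all $y\in B$. So one geodesic contains every vertex. Rename its vertices $1,2,\dots,n$, with $A=\langle a\rangle$, and let $w_i$ be the cost of $(i,i+1)$. By (2.1) and (F1) with $f=\delta(1,\cdot)$, the gates are the permutations $g_S$.

For $0\le t\le n-a$, some gate translates $A$ by $t$. For $0\le t\le a$, some gate translates $B$ by $-t$. These gates conjugate edges to translated edges, so (1.1) gives
$$w_i\le w_{i+t}\quad(1\le i<a,\ 0\le t\le n-a),$$
$$w_j\le w_{j-t}\quad(a<j<n,\ 0\le t\le a).$$
In particular,
$$w_1\le\dots\le w_{a-1}\le w_{n-1}\le\dots\le w_{a+1}\le w_1,\qquad w_{a-1}\le w_a.$$
So all $w_i$ with $i\ne a$ have one value $c$, and $w_a\ge c$.

It remains to delete the other edges. Let $u<u'$. Choose $S$ of size $a$ with $u\in S$ and $u'\notin S$, and write
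$$(u,u')g_S=g_{S-u+u'}\,h,\qquad h\in H.$$
The lengths of the two gates differ by $\delta(u,u')$. Suppose that $k$ points of $S$ and $k'$ points outside $S$ lie strictly between $u$ and $u'$. Then $h$ moves a point of $A$ by $k$ places and a point of $B$ by $k'$ places.

By Theorem 1.4(ii), every edge of a cheapest word for $h$ lies inside $A$ or inside $B$. Applying (F1) to each side gives $\|h\|\ge c(k+k')$. Hence, by (1.1),
$$\|(u,u')\|\ge\delta(u,u')+c(u'-u-1).$$
The right side is the cost of the word in (F4), when a most expensive path edge between $u$ and $u'$ is used once. So $\Gamma$ reduces to the bridged path. $\square$

A *lollipop* is a complete graph with a path attached by one end to one of its vertices. Complete graphs and paths are included. We can now state the main result.

**Theorem 2.4.** *Consider the Mallows model, with $\theta\ne1$, through the metric of a cost graph $\Gamma$ on $n$ vertices.*

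(i) *An exact point series exists if and only if $\Gamma$ reduces to a simple tower.*

(ii) *Every exact series has at most $n-1$ steps. One with $n-1$ steps exists if and only if $\Gamma$ reduces to a simple tower or to a tower over a bridged path.*

(iii) *If all edges have the same cost, an exact series with $n-1$ steps exists if and only if $\Gamma$ is a lollipop. It can then be taken to be a point series.*

**Proof.** By Theorem 1.5, a series is exact if and only if its subgroups are gated. By Theorem 1.4(ii), a gated subgroup contains every edge of a cheapest word for any of its elements. It is therefore generated by transpositions, so it is the product of the groups $\mathbb S_U$ over its orbits $U$.

Along an exact series, the number of orbits thus increases strictly from $1$ to $n$. So there are at most $n-1$ steps, with equality exactly when every step splits one orbit into two. The point series are those in which every step splits off one point.

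"⇐" in (i) and (ii). A tower with at least one extension is a broom whose tip is the vertex added last. Remove the added vertices in reverse order, applying Theorems 2.2(i) and 1.4(iv) each time. For a simple tower, this gives an exact point series.

For a tower over a bridged path, continue with Theorem 2.2(ii). On $\mathbb S_A\mathbb S_B$, the length is the sum of the lengths of the two sides. Each side is a path with constant costs, hence a simple tower. We can therefore split the points off $A$ one at a time, and then off $B$. The resulting series has $n-1$ steps.

"⇒" in (i) and (ii). We use induction on $n$, the case $n=1$ being trivial. In an exact series with $n-1$ steps, $H_1=\mathbb S_A\mathbb S_B$ for a partition $(A,B)$. If $|A|,|B|\ge2$, the series is not a point series, and Theorem 2.3(ii) finishes the proof.

Otherwise, by Theorem 2.3(i), $\Gamma$ reduces to a broom over a cost graph $\Gamma_0$, with vertex set $L$. By repeated use of Theorem 2.2(i), $\mathbb S_L$ is gated and carries the length $\|\cdot\|_{\Gamma_0}$. By Theorem 1.4(iii), the groups $H_l\cap\mathbb S_L$ are gated in $\mathbb S_L$. Their orbits in $L$ are the nonempty intersections of $L$ with the orbits of $H_l$.

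After repetitions are removed, these groups form an exact series for $\Gamma_0$ with $|L|-1$ steps. It is a point series if the original one is. By induction, $\Gamma_0$ reduces to a tower of the required kind. Deleting the same edges from the broom changes neither its length nor the condition on its Cayley extension. So $\Gamma$ reduces to a tower of the required kind.

(iii) Scale the costs to $1$. The edges are then exactly the permutations of length $1$, so $\Gamma$ reduces only to itself. A Cayley extension of cost $1$ applies only to a complete graph. Hence the simple towers with unit costs are the complete graphs followed by Kendall extensions, that is, the lollipops. A bridged path with unit costs is itself a lollipop and has no extension of cost $1$. $\square$

To make the simple towers explicit, let $n\ge2$ and number the vertices so that $n$ is the base and $n-1,n-2,\dots,1$ are added in this order. Let $\varepsilon_l\in\{\mathrm C,\mathrm K\}$ and $c_l$ be the kind and the cost of the extension that adds $l$. Necessarily $\varepsilon_{n-1}=\mathrm C$. Set
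$$k(l)=\min\{k\ge l\mid\varepsilon_k=\mathrm C\}.$$

**Theorem 2.5.** *The data $(\varepsilon_l,c_l)$ define a simple tower if and only if $c_{n-1}>0$ and, for $1\le l\le n-2$,*
$$c_l\ge\begin{cases}c_{l+1}&\text{if }\varepsilon_l=\mathrm K,\\[2pt] c_{l+1}+2\sum_{j=l+2}^{k(l+1)}c_j&\text{if }\varepsilon_l=\mathrm C.\end{cases}\tag{2.5}$$
*The normalizing constant is then*
$$Z=\prod_{l=1}^{n-1}\Big(1+\sum_{j=l}^{k(l)-1}\theta^{c_l+\dots+c_j}+\big(n-k(l)\big)\,\theta^{c_l+\dots+c_{k(l)}}\Big).\tag{2.6}$$
*The $2^{n-2}$ choices of $(\varepsilon_1,\dots,\varepsilon_{n-2})$ give disjoint families of metrics, even up to relabeling.*

**Proof.** Suppose that the graph $\Gamma_l$ induced on $\{l,\dots,n\}$ is a tower. It is a broom with tip $l$. Its tree is the path $l,\dots,k(l)$ with the leaves $k(l)+1,\dots,n$. So Theorem 2.2(i) and (1.2) give (2.6).

In $\Gamma_l$, for $j>l$, we have $\|g_j\|=\delta(l,j)$, because the gate is the shortest permutation sending $l$ to $j$. Write $(l,j)=g_jh$. Then $h$ sends $j$ to the second vertex of the tree path from $l$ to $j$, so $\|h\|\ge\delta(l,j)-c_l$. Together with (F4), this gives
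$$\|(l,j)\|=2\delta(l,j)-c_l.$$
The largest of these values is
$$\mu_l=c_l+2\sum_{j=l+1}^{k(l)}c_j.$$
For $l\le n-2$ we have $\mu_l\ge\mu_{l+1}$. Indeed, $\mu_l=c_l+c_{l+1}+\mu_{l+1}$ if $\varepsilon_l=\mathrm K$, and $\mu_l=c_l\ge\mu_{l+1}$ if $\varepsilon_l=\mathrm C$. By downward induction, $\mu_l$ is the largest length of a transposition in $\Gamma_l$. Thus (2.5) restates Definition 2.1.

For the last assertion, consider an edge $(l,j)$ of the tower with $j>l$. By Theorem 1.4(ii), a cheapest word for it uses only edges of $\Gamma_l$. The word must contain an edge at $l$, which already costs $c_l$, so it is $(l,j)$ alone. Hence the edges are exactly the nonidentity permutations that have no factorization $\alpha\beta$ with $\alpha,\beta\ne\mathrm{Id}$ and $\|\alpha\beta\|=\|\alpha\|+\|\beta\|$. So the metric determines the graph.

The unlabeled graph, in turn, determines the letters. For $n\ge3$, $\varepsilon_1=\mathrm K$ exactly when some vertex has degree $1$. This vertex is unique unless the graph is a path. If $\varepsilon_1=\mathrm C$, vertex $1$ has degree $n-1$, and any two such vertices are exchanged by an automorphism. In both cases $\Gamma_2$ is determined up to graph isomorphism, and induction applies. $\square$

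Four comments on these results follow.

First, the sampler of a simple tower is explicit. Choose $t_1,\dots,t_{n-1}$ independently. The permutation $t_l$ carries $l$ along the tree of $\Gamma_l$ to a vertex $j\ge l$, chosen with probability proportional to $\theta^{\delta(l,j)}$. By (1.2), $\sigma_0t_1\cdots t_{n-1}$ has the Mallows distribution with center $\sigma_0$. When $\varepsilon_l=\mathrm C$, the distribution of $j$ is almost uniform in the sense of Păun (2017). When all letters are $\mathrm C$ and all costs are $1$, we recover his sampler. The "important probabilities" of that article extend as well: the coset $\sigma_0t_1\cdots t_lH_l$, which prescribes the first $l$ components of the permutation, has probability $\prod_{i\le l}\theta^{\|t_i\|}/Z_i$.

Second, some members of the classification were known. Fligner and Verducci (1986) used the independent components of the Cayley and Kendall metrics to define models with one parameter per component. The two families in which $\varepsilon_1,\dots,\varepsilon_{n-2}$ are all equal give, up to conventions, their models with monotone parameters. For computing the metric, the optimality of placing the points one at a time was proved for paths with monotone costs by Farnoud, Milenkovic and Touri (2012), and for lollipops with unit costs by Kawahara, Saitoh and Yoshinaka (2019). Theorem 2.2(i) extends these two facts. To our knowledge, the remaining towers, the converse in Theorem 2.3, and the classification are new.

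Third, allowing arbitrary subgroups really enlarges the class. A bridged path with $M>c$ has no exact point series, because a simple tower that is a path has monotone costs. It does have an exact series with $n-1$ steps, whose first step chooses among $\binom na$ cosets. Set $q=\theta^c$ and $b=n-a$. Grouping the sets $S$ by $k=|S\cap B|$ in (2.1) gives, in the usual notation for $q$-factorials and $q$-binomial coefficients,
$$Z=[a]_q!\,[b]_q!\sum_{k=0}^{\min(a,b)}\theta^{(M-c)k}\,q^{k^2}\binom ak_q\binom bk_q .$$

Fourth, the negative statements concern the samplers of Definition 1.2, not exact sampling by other means. The restrictions on $\theta$ and on the number of steps are needed. For $\theta=1$ every series is exact, and the series with one step is exact for every metric. We do not classify the exact series with fewer than $n-1$ steps. With equal costs, however, Theorem 2.3 shows that the obstruction appears at the first step. If $\Gamma$ is not a lollipop (for instance, a star or a cycle with $n\ge4$), no exact series of any length begins with a subgroup $\mathbb S_A\mathbb S_B$, where $(A,B)$ is a partition of the vertices.

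We close with the case $n=4$.

**Example 2.6.** By Theorem 2.5, the simple towers on four vertices are as follows, with $c_3>0$ in each row.

| $\varepsilon_1\varepsilon_2$ | Conditions | $Z/(1+\theta^{c_3})$ |
|---|---|---|
| CC | $c_1\ge c_2\ge c_3$ | $(1+3\theta^{c_1})(1+2\theta^{c_2})$ |
| KC | $c_1\ge c_2\ge c_3$ | $(1+\theta^{c_1}+2\theta^{c_1+c_2})(1+2\theta^{c_2})$ |
| CK | $c_1\ge c_2+2c_3,\ c_2\ge c_3$ | $(1+3\theta^{c_1})(1+\theta^{c_2}+\theta^{c_2+c_3})$ |
| KK | $c_1\ge c_2\ge c_3$ | $(1+\theta^{c_1}+\theta^{c_1+c_2}+\theta^{c_1+c_2+c_3})(1+\theta^{c_2}+\theta^{c_2+c_3})$ |

The only other weighted transposition metrics on $\mathbb S_4$ with an exact series of three steps come from paths with costs $c,M,c$, where $M>c$.

Take the row KC with unit costs. Its edges are $(1,2),(2,3),(2,4),(3,4)$. In the next table, permutations are written in one-line notation. The rows are the cosets of $H_1$, with the gate first, and the columns are the lines of $P_1$. The length of an entry is the sum of its row label and its column label.

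| | 0 | 1 | 1 | 1 | 2 | 2 |
|---|---|---|---|---|---|---|
| **0** | 1234 | 1243 | 1324 | 1432 | 1342 | 1423 |
| **1** | 2134 | 2143 | 2314 | 2431 | 2341 | 2413 |
| **2** | 3124 | 3142 | 3214 | 3421 | 3241 | 3412 |
| **2** | 4132 | 4123 | 4312 | 4231 | 4321 | 4213 |

On every column, $P_1$ uses the distribution $(1,\theta,\theta^2,\theta^2)/(1+\theta+2\theta^2)$. The remaining two steps are those of the Cayley sampler on $\{2,3,4\}$.

Now delete the edge $(3,4)$, which leaves a star. The lengths in the first row become $0,1,1,2,2,3$ in some order, while those in the third row are still $2,3,3,3,4,4$. The second list is not a translate of the first. So no choice of lines makes a series beginning with this $H_1$ exact.
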